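# Polynomial Upper Bounds for Hit-and-Run Search with Slow Covariance Adaptation on Plateau-Free Quasi-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct search along uniformly random lines in $\mathbb R^n$ needs $\Omega(n)$ line searches to halve the approximation error (Jägersküpper, 2007). On a badly scaled function it may need far more. Practical heuristics therefore learn the distribution of their directions: they sample a Gaussian, keep the better samples, and move its mean and covariance towards them. Two standard rules of this kind are the smoothed cross-entropy update and the rank-$\mu$ update of the CMA evolution strategy.

We prove that slow learning makes these heuristics polynomial-time optimizers. Let $f$ be quasi-convex and free of plateaus; it need not be continuous. Suppose that the target sublevel set meets the initial search ball, of radius $\sigma$, in at least the volume of a ball of radius $r$, and that $\ell=\ln(2n\sigma/r)$ is polynomial in $n$. Take a constant population size, a sufficiently small learning rate of order $1/(n^2\ln n)$, and a slight inflation of the covariance. Then the target is hit within $O(n^3\ell\ln n)$ comparisons of $f$-values, with probability $1-e^{-\Omega(n)}$. Without inflation, a smaller learning rate gives $O(n^3\ell^2\ln(n\ell))$.

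The result covers the cross-entropy rule with the unbiased sample covariance at any fixed selection ratio. It covers the rank-$\mu$ rule with equal weights when more than half of the samples are selected. No separate step-size control is used. If the samples are kept isotropic instead, the same strategies need exponential time on a convex function, however the step size is controlled.

## 1 Introduction

In black-box optimization a function $f:\mathbb R^n\to\mathbb R$ is accessible only through evaluations, and one asks how their number grows with $n$. Jägersküpper (2007) studied this question for hit-and-run methods, which repeatedly move along a uniformly random line through the current point. He showed that even a perfect line search reduces the distance to the optimum only by an expected factor larger than $1-1/n$.

His paper leaves a broader issue open. Randomized heuristics are widely used, but the guarantees that he could cite for them concern the sphere function. He also argues that a search along uniform directions will not keep up with methods that learn the geometry of $f$.

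The heuristics used in practice do learn geometry, by a very simple device: they fit the distribution of their directions to the directions that did well. We ask what this device achieves. The natural benchmark is the ellipsoid method (see Nemirovsky and Yudin, 1983). It needs no smoothness, and conditioning and accuracy enter its running time only through a logarithm.

We show that the simple device meets this benchmark if the learning rate is small enough. As an example, draw three Gaussian samples around the current point and discard the worst. Move to one of the other two, or to their midpoint, and mix their scatter matrix into the covariance with a small weight. On a quasi-convex function without plateaus, this procedure hits a given sublevel set after $\mathrm{poly}(n,\ln(\sigma/r))$ evaluations with high probability. Here $\sigma$ is the radius of the initial search ball, and $r$ is the volume radius of the part of the sublevel set inside that ball. Theorem 5 gives the precise conditions, and Corollary 7 applies them to linear and convex programs.

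The main obstacle is premature convergence. Selection reduces variance, so the distribution might collapse before it reaches the optimum. Our central observation, Lemma 3, excludes this. Up to small errors, selection from a convex set can reduce the variance in the direction of a distant good point only if it also moves the mean towards that point. When the covariance is learned slowly, the movement wins.

We do not improve the best known query complexity of convex optimization. Specially designed methods need $\tilde O(n^2)$ evaluations (Protasov, 1996; Lee, Sidford, and Vempala, 2018), which is optimal up to logarithmic factors (Kerger, 2026; Zhang, Zhang, Qi, and Lin, 2026). For smooth convex functions there are also accelerated comparison-based methods (Richtárik and Mahran, 2026; Lobanov, 2026). What is new here is a polynomial guarantee for the update rules of common heuristics, on a class that contains all convex functions.

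## 2 The Methods under Consideration

Fitting a Gaussian to selected samples goes back at least to Gaussian adaptation (Kjellström and Taxén, 1981). It underlies continuous estimation-of-distribution algorithms (Larrañaga and Lozano, 2002), the cross-entropy method (Kroese, Porotsky, and Rubinstein, 2006), and the rank-$\mu$ update of the CMA evolution strategy (Hansen, Müller, and Koumoutsakos, 2003). Such methods can stall on a slope (González, Lozano, and Larrañaga, 2002), and updating the variance more slowly than the mean is a familiar practical remedy.

Rigorous rates are mostly confined to smooth functions. Isotropic methods have been analyzed on quadratic forms (Jägersküpper, 2006) and on smooth convex or strongly convex functions (Stich, Müller, and Gärtner, 2013; Morinaga, Fukuchi, Sakuma, and Akimoto, 2024). These bounds depend polynomially on the conditioning.

For learned directions, the closest results known to us center on convex quadratics and their monotone transformations. Akimoto (2012) analyzes an idealized natural-gradient iteration. Stich, Müller, and Gärtner (2016) and Glasmachers and Krause (2022) analyze methods that estimate curvature from function values. Gissler (2024) proves linear convergence of CMA evolution strategies on functions with ellipsoidal level sets. We know of no earlier polynomial bound for either of the rules below on general convex functions.

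Two other lines of work are related. Bertsimas and Vempala (2004) and Kalai and Vempala (2006) optimize in polynomial time by running random walks until they mix, and the first of these papers also treats quasi-convex functions. Lattimore and György (2023) give a Gaussian method for stochastic bandit convex optimization, based on specially constructed estimates of derivatives. Our proof shares its outline with theirs and with that of the ellipsoid method: a volume shrinks while the optimum stays within a bounded Mahalanobis distance.

The state of our method is a search point $x$ and a positive definite matrix $C=AA^\top$. Initially $x=x_0$ and $C=\sigma^2I$. The parameters are integers $2\le\mu<\lambda$, a learning rate $c\in(0,1)$, and an inflation rate $\kappa\ge0$. One *generation* consists of the following steps.

1. Draw independent standard Gaussian vectors $z_1,\dots,z_\lambda$ and put $y_i=x+Az_i$. Thus one point is sampled on each of $\lambda$ random lines through $x$.
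2. Let $J$ index the $\mu$ samples with the smallest $f$-values, and let $\bar y$ be their centroid.
3. Let $x'$ be one of the selected samples, chosen uniformly at random (a hit-and-run move), or let $x'=\bar y$ (recombination).
4. Put $C'=(1+\kappa)\big((1-c)C+c\Sigma\big)$, where

$$
\Sigma=\frac1{\mu-1}\sum_{i\in J}(y_i-\bar y)(y_i-\bar y)^\top\quad\text{(CE)}
\qquad\text{or}\qquad
\Sigma=\frac1{\mu}\sum_{i\in J}(y_i-x)(y_i-x)^\top\quad\text{(CMA)}.
$$

The options in steps 3 and 4 are fixed for the whole run, and all four combinations are covered. With recombination and $\kappa=0$, rule (CE) is the cross-entropy method with a smoothed unbiased covariance estimate, and rule (CMA) is the pure rank-$\mu$ evolution strategy with equal weights. Only comparisons of $f$-values are used. A generation takes $O(\lambda n^2)$ arithmetic operations if $A$ is maintained by rank-one updates.

Throughout, $\theta>0$ is a constant such that

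$$
\theta\le\mu/\lambda\le1-\theta\ \ \text{for (CE)},\qquad
\tfrac12+\theta\le\mu/\lambda\le1-\theta\ \ \text{for (CMA)}. \tag{1}
$$

For instance, $\mu=2$ and $\lambda=3$ is admissible for both rules. All unspecified constants depend only on $\theta$.

A function is *quasi-convex* if all its sublevel sets are convex. It has *no plateau above $h$* if $\{f=t\}$ has volume zero for every $t>h$. A convex function has no plateau above its infimum. Some condition of this kind is necessary, since a function that is constant outside a small hidden ball can be quasi-convex.

## 3 General Upper Bound

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use two classical results.

- *Gaussian isoperimetry* (Sudakov and Tsirelson, 1974; Borell, 1975). The open $\varepsilon$-neighborhood of a measurable set $K$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma(K))+\varepsilon)$.
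- *Ehrhard's inequality* (1983). For convex sets $K_0,K_1$ with nonempty interior, the function $t\mapsto\Phi^{-1}(\gamma((1-t)K_0+tK_1))$ is concave on $[0,1]$.

We first study a single generation, conditionally on $(x,C)$. **Until Theorem 5, we assume that $f$ is quasi-convex, that all sets $\{f=t\}$ have volume zero, and that $f$ attains its minimum at a point $p$.**

Write $x'=x+As$, $\Sigma=ASA^\top$, and $\Delta=S-I$. Then

$$
C'=(1+\kappa)A(I+c\Delta)A^\top .
$$

Let $f_{(\mu+1)}$ be the $(\mu+1)$-th smallest sampled value, and put

$$
K=\{z: f(x+Az)\le f_{(\mu+1)}\},\qquad q=\gamma(K).
$$

The set $K$ is convex and contains $A^{-1}(p-x)$. The sampled values have a continuous distribution, so $q$ has the distribution $\mathrm{Beta}(\mu+1,\lambda-\mu)$. In particular, $\mathsf E[1/q]=\lambda/\mu\le1/\theta$.

Given $K$ and $J$, the selected vectors $z_i$ are independent, each with the law of a standard Gaussian $z$ conditioned on $K$. We mark moments of this conditional law by the subscript $K$. Hence

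$$
\mathsf E[s\mid K]=\mathsf E_K z,\qquad
\mathsf E[S\mid K]=\begin{cases}\mathrm{Cov}_K(z)&\text{for (CE)},\\ \mathsf E_K[zz^\top]&\text{for (CMA)}.\end{cases} \tag{2}
$$

We also need a rough bound on the effect of selection. Under either rule, $S$ is an average of matrices $\xi\xi^\top$. For (CMA), $\xi$ runs over the selected $z_i$. For (CE), it runs over the vectors $(z_i-z_j)/\sqrt2$ with $i<j$ in $J$. In both cases the $\xi$ form a subfamily of a fixed family of standard Gaussian vectors, and they make up at least a fraction $\theta^2/2$ of that family. So for every function $g\ge0$,

$$
\mathsf E\big[\text{average of }g(\xi)\text{ over the subfamily}\big]\le\frac2{\theta^2}\int g\,d\gamma . \tag{3}
$$

Finally, let $\psi$ be a Lipschitz function and $w\in\mathbb R^n$. A change of variables and differentiation under the integral give

$$
\frac{d}{dt}\Big|_{t=1}\int_{w+t(K-w)}\psi\,d\gamma
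=\int_K\Big(\big(n-\langle z,z-w\rangle\big)\psi(z)+\langle\nabla\psi(z),z-w\rangle\Big)\,d\gamma(z). \tag{4}
$$

Both halves of the argument rest on this identity.

### 3.1 The search distribution loses volume

**Lemma 1.** *Let $K$ be convex with $q=\gamma(K)\in(0,1)$, and put $u=\Phi^{-1}(q)$. Then*

$$
n-\operatorname{tr}\mathrm{Cov}_K(z)\ge\min\{q,1-q\}
\qquad\text{and}\qquad
n-\mathsf E_K|z|^2\ge u\varphi(u)/q .
$$

The second inequality is the infinitesimal form of a known dilation inequality (cf. Landau and Shepp, 1970; Sudakov and Tsirelson, 1974). We include its short proof.

*Proof.* Let $\beta=\mathsf E_Kz$. Suppose that $K\subset\{z:\langle z,e\rangle\le t\}$ for a unit vector $e$. Conditionally on $K$, the variable $t-\langle z,e\rangle$ is nonnegative and has density at most $1/(q\sqrt{2\pi})$. Its mean is therefore at least $r_0=q\sqrt{\pi/2}$. Thus $K$ contains the open ball of radius $r_0$ around $\beta$.

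By convexity, $\beta+(1+\varepsilon)(K-\beta)=K+\varepsilon(K-\beta)$, and this set contains the open $\varepsilon r_0$-neighborhood of $K$. Apply isoperimetry, and then (4) with $\psi=1$ and $w=\beta$. This gives

$$
q\big(n-\operatorname{tr}\mathrm{Cov}_K(z)\big)\ge r_0\,\varphi(u).
$$

The function $\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, so $\varphi(u)\ge\sqrt{2/\pi}\,\min\{q,1-q\}$. The first inequality follows.

For the second, let $F(t)=\Phi^{-1}(\gamma(tK))$ for $t>0$. By Ehrhard's inequality $F$ is concave, so $F'(1)\ge\lim_{t\to\infty}F(t)/t$. We show that this limit is at least $u$. Note that every half-space containing $K$ has measure at least $q$.

- If $u>0$, then $K$ contains the open ball of radius $u$ around the origin. Hence $1-\gamma(tK)\le\exp(-(1+o(1))t^2u^2/2)$ as $t\to\infty$, and the limit is at least $u$.
- If $u\le0$, then $K$ has distance at most $|u|$ from the origin. For every $\varepsilon>0$ it therefore meets the ball of radius $|u|+\varepsilon$ in positive volume. Hence $\gamma(tK)\ge\exp(-(1+o(1))t^2(|u|+\varepsilon)^2/2)$, and the limit is at least $u-\varepsilon$.

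Now (4) with $\psi=1$ and $w=0$ yields $q(n-\mathsf E_K|z|^2)=\varphi(u)F'(1)\ge u\varphi(u)$. ∎

**Lemma 2.** *There is a constant $\delta=\delta(\theta)\in(0,1]$ such that, if $nc\le\delta\theta^2/8$ and $\kappa\le\delta c/(4n)$, then*

$$
\mathsf E\sqrt{\det C'}\le e^{-\delta c/8}\sqrt{\det C}.
$$

*Proof.* We first find $\delta$ with $\mathsf E\operatorname{tr}\Delta\le-\delta$. For (CE), equation (2) and Lemma 1 give

$$
-\mathsf E\operatorname{tr}\Delta\ge\mathsf E[q(1-q)]=\frac{(\mu+1)(\lambda-\mu)}{(\lambda+1)(\lambda+2)}\ge\frac\theta4 .
$$

For (CMA), put $H(q)=\Phi^{-1}(q)\,\varphi(\Phi^{-1}(q))$. Then

$$
-\mathsf E\operatorname{tr}\Delta\ge\mathsf E[H(q)/q]=\frac\lambda\mu\,\mathsf E H(\tilde q),\qquad \tilde q\sim\mathrm{Beta}(\mu,\lambda-\mu).
$$

The function $H$ is bounded and continuous. It is positive on $(1/2,1)$ and satisfies $H(1-t)=-H(t)$. Since $\mu>\lambda/2$, the density of $\tilde q$ at any $t\in(1/2,1)$ exceeds its density at $1-t$. So $\mathsf EH(\tilde q)>0$ for each admissible pair $(\mu,\lambda)$. If $\lambda\to\infty$ and $\mu/\lambda\to t\in[1/2+\theta,1-\theta]$, then $\mathsf EH(\tilde q)\to H(t)>0$. The infimum over all admissible pairs is therefore positive, and $\delta$ exists.

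Let $\chi(t)=e^t-1-t$, which is convex and nonnegative. The trace of $\Delta$ is an average of the numbers $|\xi|^2-n$. Jensen's inequality and (3) give

$$
\mathsf E\,\chi\big(\tfrac c2\operatorname{tr}\Delta\big)
\le\frac2{\theta^2}\Big((1-c)^{-n/2}e^{-cn/2}-1\Big)
\le\frac2{\theta^2}\big(e^{nc^2/2}-1\big)
\le\frac{2nc^2}{\theta^2}\le\frac{\delta c}4 .
$$

Thus $\mathsf E\exp(\frac c2\operatorname{tr}\Delta)\le1-\delta c/4$. The claim follows, because $\det(I+c\Delta)\le e^{c\operatorname{tr}\Delta}$ and $(1+\kappa)^{n/2}\le e^{\delta c/8}$. ∎

### 3.2 The search distribution does not lose the optimum

A shrinking distribution is useful only if it shrinks in the right place. The next lemma bounds the loss of variance in the direction of a point of $K$ by the movement of the mean in that direction.

**Lemma 3.** *Let $K$ be convex with $q=\gamma(K)>0$. Let $\rho d\in K$, where $|d|=1$ and $\rho\ge0$. Put $\zeta=\langle z,d\rangle$ and $b=\mathsf E_K\zeta$. Then*

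$$
\rho b\ge-\sqrt{2n}/q , \tag{5}
$$

*and for every $\tau\ge2$,*

$$
\rho\,\big(1-\mathrm{Var}_K(\zeta)\big)\le2\tau\rho b+\frac{6\tau\sqrt n+2\rho\tau^2e^{-\tau^2/2}}{q}. \tag{6}
$$

*Proof.* Put $w=\rho d$. For $0<t\le1$ we have $w+t(K-w)\subset K$. So the derivative in (4) is nonnegative whenever $\psi\ge0$. For a test function that depends only on $\zeta$, this says

$$
\rho\int_K\big(\zeta\psi(\zeta)-\psi'(\zeta)\big)\,d\gamma\ \ge\ \int_K\big((|z|^2-n)\psi(\zeta)-\zeta\psi'(\zeta)\big)\,d\gamma . \tag{7}
$$

Since $\int(|z|^2-n)^2d\gamma=2n$, the choice $\psi=1$ gives (5).

Next take $\psi(\zeta)=\max\{\tau+\zeta,0\}$. By the Cauchy–Schwarz inequality, the right side of (7) is at least

$$
-\sqrt{2n(\tau^2+1)}-1\ge-3\tau\sqrt n .
$$

For $\zeta\le-\tau$ we have $\tau\zeta+\zeta^2\ge0$. So the integrand on the left side of (7) satisfies

$$
(\tau\zeta+\zeta^2-1)\mathbf 1_{\{\zeta>-\tau\}}\le\tau\zeta+\zeta^2-1+\mathbf 1_{\{\zeta\le-\tau\}} .
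$$

Using $\gamma\{\zeta\le-\tau\}\le e^{-\tau^2/2}$ and dividing by $q$, we obtain

$$
\rho\,(1-\mathsf E_K\zeta^2)\le\tau\rho b+\frac{3\tau\sqrt n+\rho e^{-\tau^2/2}}q . \tag{8}
$$

It remains to bound $\rho b^2$. Jensen's inequality gives $e^{b^2}\le\mathsf E_Ke^{b\zeta}\le e^{b^2/2}/q$, so $e^{b^2/2}\le1/q$. The function $t^2e^{-t^2/2}$ decreases for $t\ge2$. Distinguishing the cases $|b|\le\tau$ and $|b|>\tau$, we get

$$
b^2\le\tau|b|+\tau^2e^{-\tau^2/2}/q .
$$

By (5), $\rho|b|\le\rho b+2\sqrt{2n}/q$. Adding the resulting bound on $\rho b^2$ to (8) proves (6). ∎

From now on let $c\le1/8$, and put

$$
\tau=\sqrt{2\ln(1/c)}\ \ge2,\qquad W=\frac1{c\tau}.
$$

Let $\rho=|A^{-1}(p-x)|$ be the Mahalanobis distance from the search point to $p$, and let $\rho'$ be the same quantity after the generation. We show that, as long as $\rho\le W$, the square $\rho^2$ grows at most about as fast as it would under a free random walk. The parameter $N\ge n$ below controls the failure probability.

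**Lemma 4.** *There is a constant $a=a(\theta)$ with the following property. Let $N\ge n$, and let $G$ be the event that $|z_i|^2\le4N$ for all $i$. If $W\ge aN$, $\rho\le W$, and $0\le\alpha\le N/W^2$, then*

$$
\mathsf E\big[\exp\big(\alpha(1+\kappa)\rho'^2\big)\mathbf 1_G\big]\le\exp\big(\alpha(\rho^2+aN)\big).
$$

*Proof.* We shall choose $a\ge48$, so that $cN\le1/8$. Note also that $c\rho\le1/\tau\le1/2$. Write $w=A^{-1}(p-x)=\rho d$ with $|d|=1$, and define

$$
P=\langle s,d\rangle^2,\qquad Q=d^\top Sd,\qquad U=1+P+Q,\qquad X=-2\langle s,d\rangle+c\rho(1-Q).
$$

*Expansion of the new distance.* We have

$$
(1+\kappa)\rho'^2=(w-s)^\top(I+c\Delta)^{-1}(w-s).
$$

Since $\Delta\succeq-I$, we have $(I+c\Delta)^{-1}\preceq I-c\Delta+2c^2\Delta^2$. Therefore

$$
(1+\kappa)\rho'^2\le\rho^2+\rho X+(1+c)|s|^2+2c\rho|\Delta d|\,|s|+4c^2\rho^2|\Delta d|^2+4c^2\|\Delta\|^2|s|^2 .
$$

On $G$ we have $|s|^2\le4N$ and $\|S\|\le8N$. Hence $\|\Delta\|\le8N$ and $|\Delta d|^2\le8NQ+1$. The last four terms then sum to at most $24N+\frac32|\Delta d|^2\le26NU$. Thus

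$$
(1+\kappa)\rho'^2\le\rho^2+Y\quad\text{on }G,\qquad\text{where }Y=\rho X+26NU. \tag{9}
$$

In the rest of the proof we estimate $Y$ on the whole probability space.

*The drift.* The set $K$ contains $w$, so Lemma 3 applies. By (2), $\mathsf E[\langle s,d\rangle\mid K]=b$, and $\mathsf E[Q\mid K]\ge\mathrm{Var}_K(\zeta)$ under both rules. Use (6) with $e^{-\tau^2/2}=c$, and then (5) with $c\rho\tau\le1$. This gives

$$
\mathsf E[\rho X\mid K]\le-2(1-c\rho\tau)\,\rho b+\frac{6c\rho\tau\sqrt n+2(c\rho\tau)^2}{q}
\le\frac{2\sqrt{2n}+6\sqrt n+2}q\le\frac{11\sqrt n}q .
$$

Consequently $\mathsf E[\rho X]\le11\sqrt n/\theta$.

*The fluctuation.* By Jensen's inequality and (3), both $\mathsf Ee^{P/4}$ and $\mathsf Ee^{Q/4}$ are at most $2\sqrt2/\theta^2$. This holds for either option in step 3. Hence $\mathsf Ee^{U/8}\le4/\theta^2$. So there is a constant $a_1$ that bounds both $\mathsf EU$ and $\mathsf E[U^2e^{U/16}]$, and

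$$
\mathsf EY\le a_2N\qquad\text{with }a_2=11/\theta+26a_1.
$$

Since $|X|\le2U$ and $W\ge48N$, we have $|Y|\le3WU$ and $\alpha|Y|\le U/16$. The inequality $e^t\le1+t+t^2e^{|t|}$ now gives

$$
\mathsf Ee^{\alpha Y}\le1+\alpha a_2N+9a_1\alpha^2W^2\le\exp\big(\alpha(a_2+9a_1)N\big).
$$

Together with (9), this proves the lemma with $a=\max\{48,\,a_2+9a_1\}$. ∎

### 3.3 The number of generations

We now drop the temporary assumptions on $f$ and combine the two estimates.

**Theorem 5.** *For every $\theta$ there are constants $\delta,c_0>0$ such that the following holds for each method of Section 2 that satisfies (1).*

*Let $f$ be quasi-convex with no plateau above $h$. Suppose that the set*

$$
B_0=\{y: f(y)\le h,\ |y-x_0|\le\sigma\}
$$

*has at least the volume of a ball of radius $r>0$. Let $N\ge n$ and $0<c\le1/8$, and put*

$$
D=n\ln\frac{\sigma}{rc}+N,\qquad T=\Big\lceil\frac{8D}{\delta c}\Big\rceil .
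$$

*Assume one of the following:*

- *(a) $\kappa=\delta c/(4n)$ and $c\ln(1/c)\le c_0/(nN)$;*
- *(b) $\kappa=0$ and $c\ln(1/c)\le c_0/(DN)$.*

*Then, with probability at least $1-4\lambda Te^{-N/2}$, some sample $y$ in the first $T$ generations satisfies $f(y)\le h$.*

*Proof.* Take $\delta$ from Lemma 2 and $a$ from Lemma 4. Since $r\le\sigma$, we have $D\ge n$. So $c\ln(1/c)\le c_0/(nN)$ in both cases. As $\tau\le\ln(1/c)$, this gives $W\ge nN/c_0$. It also gives $nc\le c_0$.

Moreover, $W^2=1/(2c^2\ln(1/c))$. Hence $N/\kappa\le8c_0W^2/\delta$ in case (a), and $NT\le32c_0W^2/\delta$ in case (b). For sufficiently small $c_0$, the conditions on the parameters in Lemmas 2 and 4 therefore hold, and

$$
1+aN\min\{T,1/\kappa\}\le W^2/2, \tag{10}
$$

where $1/0=\infty$.

*Reduction to the setting of the lemmas.* Let $B=\{f\le h\}$. Let $\mathcal F$ be the event that no sample in the first $T$ generations lies in $B$. For $p\in B_0$ define

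$$
f_p(y)=\begin{cases}h-1/(1+|y-p|)&\text{if }y\in B,\\ f(y)&\text{otherwise}.\end{cases}
$$

This function is quasi-convex, all its level sets have volume zero, and $p$ minimizes it. If the runs on $f$ and on $f_p$ use the same random numbers, then on $\mathcal F$ they coincide for $T$ generations.

*Each target point stays in range.* Fix $p\in B_0$ and consider the run on $f_p$. Let $\rho_t$ be the Mahalanobis distance to $p$ after $t$ generations, so that $\rho_0\le1$. Let $E_t$ be the event that $G$ occurs in each of the first $t$ generations and that $\rho_0,\dots,\rho_{t-1}\le W$. Put

$$
\alpha=N/W^2,\qquad m_t=\mathsf E\big[e^{\alpha\rho_t^2}\mathbf 1_{E_t}\big].
$$

Apply Lemma 4 with $\alpha/(1+\kappa)$ in place of $\alpha$, and then Jensen's inequality. We get

$$
m_{t+1}\le\mathsf E\Big[\exp\Big(\frac{\alpha(\rho_t^2+aN)}{1+\kappa}\Big)\mathbf 1_{E_t}\Big]\le\big(m_te^{\alpha aN}\big)^{1/(1+\kappa)} .
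$$

By induction and (10), for $t\le T$,

$$
\ln m_t\le\alpha\Big(1+aN\sum_{j=1}^t(1+\kappa)^{-j}\Big)\le\frac N2 .
$$

Markov's inequality gives $\mathsf P(E_t\cap\{\rho_t>W\})\le e^{-N/2}$. For a standard Gaussian vector $z$ we also have

$$
\mathsf P(|z|^2>4N)\le e^{-3N/2}\,\mathsf Ee^{3|z|^2/8}=2^ne^{-3N/2}\le e^{-N/2}.
$$

A union bound over the generations yields

$$
\mathsf P(\rho_T>W)\le(\lambda+1)Te^{-N/2}. \tag{11}
$$

*The range becomes too small to hold the target.* Return to the run on $f$, with state $(x_T,C_T)$ after $T$ generations. Let

$$
\mathcal E=\{y:(y-x_T)^\top C_T^{-1}(y-x_T)\le W^2\}.
$$

By (11), for each $p\in B_0$ the event $\mathcal F\cap\{p\notin\mathcal E\}$ has probability at most $(\lambda+1)Te^{-N/2}$. Integrate over $p\in B_0$ and apply Markov's inequality. The probability that $\mathcal F$ occurs and $\mathcal E$ contains less than half of the volume of $B_0$ is then at most $2(\lambda+1)Te^{-N/2}$.

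If $\mathcal E$ contains at least half of the volume of $B_0$, then $W^n\sqrt{\det C_T}\ge r^n/2$. Apply Lemma 2 to the run on any one $f_p$, and use Markov's inequality and $W\le1/c$. The probability that this event occurs together with $\mathcal F$ is at most

$$
2\,(\sigma W/r)^n\,e^{-\delta cT/8}\le2e^{-N}.
$$

Altogether, $\mathsf P(\mathcal F)\le2(\lambda+1)Te^{-N/2}+2e^{-N}\le4\lambda Te^{-N/2}$. ∎

In any fixed dimension, the failure probability can be made arbitrarily small by increasing $N$. For the growth in $n$, the choice $N=n$ suffices.

**Corollary 6.** *Let $f$, $h$, $\sigma$, and $r$ be as in Theorem 5, let $n\ge2$, and put $\ell=\ln(2n\sigma/r)$. Suppose that (1) holds and that $\lambda$ and $\ell$ are bounded by polynomials in $n$. Let $c_1>0$ be a sufficiently small constant. Then, with probability $1-e^{-\Omega(n)}$, a point with $f\le h$ is sampled within*

- *(a) $O(n^3\,\ell\,\ln n)$ generations, if $c=c_1/(n^2\ln n)$ and $\kappa=\delta c/(4n)$;*
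- *(b) $O(n^3\,\ell^2\ln(n\ell))$ generations, if $c=c_1/(n^2\ell\ln(n\ell))$ and $\kappa=0$.*

*Proof.* Take $N=n$. In case (a), $\ln(1/c)\le\ln(1/c_1)+3\ln n$. In case (b), $\ln(1/c)\le\ln(1/c_1)+3\ln(n\ell)$. In both cases $D=O(n(\ell+\ln(1/c_1)))$. Since $c_1\ln^2(1/c_1)\to0$ as $c_1\to0$, the corresponding condition of Theorem 5 holds for small $c_1$. Finally, $T=O(n\ell/c)$. ∎

The rates $c$ and $\kappa$ in (a) depend only on $n$ and $\theta$. Apart from an initial ball that covers enough of the target, the method needs no information about $f$ or about the desired accuracy.

Since $f$ may be discontinuous, constraints can be handled by the customary ranking rule (Deb, 2000). Feasible points are ranked by objective value, and they precede infeasible points, which are ranked by constraint violation.

**Corollary 7.** *Let $g:\mathbb R^n\to\mathbb R$ be convex. Suppose that $\Omega=\{g\le0\}$ contains a ball of radius $r_0$ and lies in the ball of radius $\sigma$ around $x_0$. Let $f_0$ be continuous and convex on $\Omega$, with minimum $f_*$ and maximum $f^*$, and let $0<\varepsilon\le1$. With the ranking rule above, Corollary 6 holds with $r=\varepsilon r_0$ for the task of finding a point $y\in\Omega$ with*

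$$
f_0(y)\le f_*+\varepsilon(f^*-f_*).
$$

*Proof.* The ranking is that of the function $f$ which equals $f_0$ on $\Omega$ and $f^*+g$ elsewhere. This function is quasi-convex. For $t>f_*$, the set $\{f=t\}$ lies in the boundary of the convex set $\{f\le t\}$, so it has volume zero. If $x^*$ is optimal, the target set contains $x^*+\varepsilon(\Omega-x^*)$, and hence a ball of radius $\varepsilon r_0$. ∎

The starting point need not be feasible. Taking $g$ to be a maximum of affine functions covers linear programs with a bounded, full-dimensional feasible region.

## 4 A Lower Bound without Adaptation

The polynomial bound is due to learning the shape of the distribution. Learning only its scale is not enough, as the following elementary example shows.

**Proposition 8.** *Let $n\ge4$, write $y=(\hat y,y_n)\in\mathbb R^{n-1}\times\mathbb R$, and let $f(y)=|\hat y|+M|y_n|$ with $M>0$. Start at $x_0=e_1$. Replace step 4 by $C_t=\sigma_t^2I$, where $\sigma_t>0$ may depend arbitrarily on $f$ and on the past. Then the probability that some sample in the first $T$ generations has $f\le1/2$ is at most*

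$$
T\big(\lambda^2\sqrt{2n}/M+\lambda\,2^{3-n}\big).
$$

*Proof.* Consider an auxiliary run that ranks the samples by $|y_n|$ alone, with the same random numbers and the same step-size rule. The two criteria can order samples $i$ and $j$ differently only if

$$
M\,\Big|\,|x_n/\sigma_t+z_{i,n}|-|x_n/\sigma_t+z_{j,n}|\,\Big|\le|\hat z_i-\hat z_j| .
$$

Given the past, $|x_n/\sigma_t+z_{i,n}|$ has density at most $1$ and is independent of the other variables in this inequality. So the event has probability at most $2\sqrt{2n}/M$. The two runs therefore differ within $T$ generations with probability at most $T\lambda^2\sqrt{2n}/M$.

In the auxiliary run, selection is independent of the current vectors $\hat z_i$. Given the past, each step of $\hat x$ is thus a centered spherical Gaussian vector, and so is each difference $\hat y_i-\hat x$. The function $v\mapsto|v|^{3-n}$ is superharmonic on $\mathbb R^{n-1}$. It follows that $\mathsf E|\hat y|^{3-n}\le1$ for every sample $y$. Hence $\mathsf P(|\hat y|\le1/2)\le2^{3-n}$, and a union bound completes the proof. ∎

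Take $M=2^n$ and constant $\lambda$. Then every isotropic version needs $2^{\Omega(n)}$ evaluations, with probability $1-2^{-\Omega(n)}$. On the other hand, $\{f\le1/2\}$ contains the ellipsoid with semi-axes $1/4,\dots,1/4,1/(4M)$. So Corollary 6(a) applies with $\sigma=2$ and $r=1/8$, and the learning version needs only $O(n^3\ln^2n)$ evaluations.

## 5 Discussion and Conclusion

The proof shows that these heuristics behave like a randomized ellipsoid method, although they never compute a cut. Selection from a convex sublevel set removes volume from the search distribution. The movement of the mean keeps most of the target within $W$ standard deviations. Both cannot continue for long unless a sample lands in the target. The learning rate must be small so that the second effect prevails over sampling noise. Its order in Corollary 6(a) is within a logarithm of the order $1/n^2$ that is customary for covariance adaptation with small populations.

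This adds to Jägersküpper's comparison of random directions with gradient approximation. The ellipsoid method uses $O(n^2\ell)$ cuts, which cost $O(n^3\ell)$ evaluations if each gradient is replaced by finite differences. With a constant population, Corollary 6(a) matches this count up to a factor $\ln n$. It does so with comparisons only and without differentiability. On a positive definite quadratic form, the condition number enters the bound only through its logarithm.

The bound is not optimal among all black-box methods. It exceeds the $\tilde\Theta(n^2)$ complexity of convex optimization by a factor of about $n$. On the sphere function it is far above the $\Theta(n)$ evaluations per halving that step-size control achieves. We have also made no attempt to obtain practical constants.

The theorem does not cover the full CMA evolution strategy with its default settings. That algorithm selects about half of the samples with decreasing weights, and it adds evolution paths and step-size control. The proof of Lemma 4 does not use $\mu>\lambda/2$, so the protection against premature convergence extends to stronger selection. Lemma 2 does not extend: for $\mu\le\lambda/2$, rule (CMA) no longer reduces the expected variance on a linear function. A different measure of progress is needed there, and whether a polynomial bound holds in that case remains open.
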